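# Partial Control of a Two-Level Linear Program When the Objectives Are Not Yet Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Bialas and Karwan observed that a planner who holds the nonbasic variables of any basis controls a linear system completely, whatever the objectives are. On a feasible region of dimension $d$, this takes $d$ variables. We ask what $k<d$ variables are worth. The region is bounded, the variables are assigned by lottery before either level's objective is known, and the lower level may be opposed to the upper. For fixed $\varepsilon>0$, large $d$ and $1\le k\le d-d^{1/3+\varepsilon}$, the expected share of her objective's range that the planner can secure on the worst region is $\exp(-\Theta(d/k+\log d))$. If her objective is known at the time of assignment, the share is $k/d$.

## 1 Introduction

A river basin agency usually receives its powers long before it learns what they will be needed for. A treaty names the reservoirs that the agency operates and leaves the rest to the member states. In later years the agency's concern may be flooding, irrigation or navigation, and the states may or may not share it. Such arrangements have three features:

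1. Control is assigned over decision variables that the system already has.
2. The assignment is made when the constraints are known but the objectives are not.
3. The upper level acts first, and the lower level uses whatever freedom remains.

The complete control theorem of Bialas and Karwan [3, Section 5.5] fits this setting, since it refers to no objective. If the feasible region has dimension $d$, then $d$ suitable variables determine all the others. It says nothing about an agency that receives fewer.

One might expect $k$ variables to be worth about $k/d$ of complete control. This holds if they are chosen with the agency's objective in hand. We show that otherwise the worst-case expected share is

$$\exp\bigl(-\Theta(d/k+\log d)\bigr)\qquad\text{for } 1\le k\le d-d^{1/3+\varepsilon},$$

where $\varepsilon>0$ is fixed, $d$ is large and the region is bounded. Thus the order of $d/\log d$ variables is necessary and sufficient to guarantee an inverse polynomial share. Even an agency that holds $0.99d$ variables may secure a share tending to zero.

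## 2 Previous work

Most work on multilevel linear programming takes the assignment of variables as given. This includes the complexity theory running from Jeroslow [7] to Sugishita and Carvalho [16].

The counting of policy instruments goes back to Tinbergen [18]. Klimm and Matuschke [8] study sets of coordinates through which every feasible solution can be induced. Like [3], these works concern complete control. Roughgarden [13] bounds the performance of a leader who controls a fraction of the load in a scheduling system, with known objectives.

Fixing $k$ variables means choosing a point in a projection of the feasible region. Sanyal [14] and Rörig and Sanyal [12] give topological conditions under which a projection must lose faces. They do not measure the loss in objective value.

The closest result is that of Linial and Novik [9]. They show that the greatest neighborliness of a centrally symmetric $d$-polytope with $2N$ vertices has order $1+d/(1+\log(N/d))$. Their construction directly supplies one of our two families of bad regions. Their converse, like the related bound of Foucart *et al.* [4], is a packing argument. It produces one set of vertices that is not a face, and it needs symmetry, since cyclic polytopes are neighborly with any number of vertices.

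Our main theorem extends that converse. It applies to every polytope, it gives a numerical guarantee, and one lottery serves every objective. Its proof combines packing with the volume inequality of Milman and Pajor [10].

Our second family of bad regions uses Gluskin's methods for random polytopes [5, 6] and a decoupling step of the kind studied by Szarek and Tomczak-Jaegermann [17]. Naszódi [11] used a body with random spikes for the illumination problem.

## 3 General definition

A **region** is a bounded set $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ of dimension $d\ge1$, together with its variables $x_1,\dots,x_n$. Slack variables may be assigned like any others. We discard variables that vanish identically and scale the rest so that $\max_S x_j=1$.

An **objective** is an affine function $f$, scaled so that $\min_S f=0$ and $\max_S f=1$. The upper level is the **leader**, and the lower level is the **follower**.

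Suppose the leader holds the variables in $J$ and fixes them at their values at $x\in S$. She is then sure of

$$\phi(J,x,f)=\min\{f(x'): x'\in S,\ x'_J=x_J\}.$$

We call the set in this minimum a **slice**. The function $\phi$ is convex in $x$, so

$$v(J,f)=\max_{x\in S}\phi(J,x,f)$$

is attained at an extreme point. The leader obtains at least $v(J,f)$ from any lower levels that return a feasible point. She obtains exactly $v(J,f)$ in the two-level linear resource control problem of [3] when the follower maximizes $-f$.

For $1\le k\le d$, the **guaranteed share** is

$$\alpha(S,k)=\sup_p\ \inf_f\ \mathbb E_{J\sim p}\,v(J,f),$$

where $p$ ranges over lotteries on sets of at most $k$ variables. Let $\alpha(d,k)$ be the infimum over regions of dimension $d$. The complete control theorem says that $\alpha(d,d)=1$.

Our results can also be read without lotteries. A lower bound on $\alpha(S,k)$ gives, for each probability distribution on objectives, a single set $J$ that does as well on average. Each of our upper bounds holds for the uniform distribution on a finite list of objectives.

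Logarithms are natural, and $c,C,d_0$ denote positive absolute constants.

## 4 Two examples

### 4.1 Independent activities

Let $S$ be the cube $[0,1]^d$, with variables $u_i$ and $1-u_i$. Every set of fewer than $d$ variables has $v(J,u_i)=0$ for some $i$, which is why the assignment must be random. Choosing $k$ coordinates uniformly gives the share $k/d$. No assignment does better for the objective $(u_1+\dots+u_d)/d$.

### 4.2 A shared tolerance

Let $S=\{u:\sum_i|u_i|\le1\}$. Its variables are the slacks $x_s=(1-s\cdot u)/2$, for $s\in\{-1,1\}^d$. If $s'\ne\pm s$, then $x_{s'}$ takes every value in $[0,1]$ on the facet $x_s=0$. Holding $x_{s'}$ therefore secures nothing for the objective $x_s$. Hence $\alpha(S,1)\le2^{1-d}$.

## 5 Properties of the guaranteed share

All proofs are in Appendix A.

### 5.1 When something is known in advance

**Proposition 5.1** *Let $S$ be a region of dimension $d$.*

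*(i) For each objective $f$ and each $k\le d$, some set $J$ of at most $k$ variables has $v(J,f)\ge k/d$.*

*(ii) Suppose that holding $x_j$ alone at the value $1$ produces a known point of $S$, the same for every objective of the leader. Then some lottery over single variables gives every objective an expected value of at least $1/(d+1)$.*

Exponentially small shares thus arise only when the leader's objective and the follower's response are both uncertain.

### 5.2 What $k$ variables always secure

**Theorem 5.1** *For every region $S$ of dimension $d$ and every $1\le k\le d$,*

$$\alpha(S,k)\ge d^{-32}e^{-Cd/k}.$$

*If $S$ is centrally symmetric, then $\alpha(S,k)\ge e^{-Cd/k}$. Both bounds hold even if the lottery must also fix the values of the variables.*

The idea is clearest for symmetric regions. Up to a small error, there are only $e^{O(d)}$ different averages of variables. By holding one group of variables at the center, the leader keeps up the average of every group that resembles it. Variables are at most $1$, so a fixed fraction of each such group must stay away from zero. The cost $e^{O(d)}$ is then spread over order $k$ variables.

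Without symmetry, a few members may carry the whole average. The proof therefore selects an extremal group from a large sample. This group has a sum that no half of it can reach. The margin may be polynomially small, and a direct count at that precision would give $\exp(-O(d\log d/k))$. The logarithm is removed by comparing averages only at points where almost all variables are as small as the margin.

### 5.3 What they may fail to secure

**Theorem 5.2** *For $1\le k\le d$, some centrally symmetric region of dimension $d$ has $\alpha(S,k)\le6e^{-cd/k}$.*

On symmetric regions, Theorem 5.1 turns any fixed fraction of $d$ variables into a fixed share. On general regions this fails, even when $k$ is very close to $d$.

**Theorem 5.3** *Let $d\ge d_0$ and $1\le q<d$. Let $\theta$ be an integer with*

$$1\le\theta\le10^{-4}\min\left\{\frac{q}{(d\log d)^{1/3}},\ \sqrt{\frac q{\log d}}\right\}.$$

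*Then some region of dimension $d$, with at most $d^{10\theta}$ variables, has $\alpha(S,d-q)\le6/\theta$.*

So withholding a large multiple of $(d\log d)^{1/3}$ variables can push the share below any given constant, on a region with polynomially many variables.

**Corollary 5.1** *Fix $\varepsilon>0$. For all sufficiently large $d$ and all $1\le k\le d-d^{1/3+\varepsilon}$,*

$$\log\frac1{\alpha(d,k)}=\Theta\left(\frac dk+\log d\right),$$

*with constants depending only on $\varepsilon$.*

## 6 Conclusions

Complete control needs no knowledge of the objectives, but the worth of partial control depends heavily on such knowledge. With the leader's objective known, the worst-case share is $k/d$. With neither objective known, Corollary 5.1 gives the order of its logarithm for $k\le d-d^{1/3+\varepsilon}$.

We have not determined the share for larger $k<d$. In particular, we do not know whether the exponent $1/3$ is the true threshold for a constant share. The power $32$ in Theorem 5.1 has not been optimized, and the proof gives no efficient way to compute the lottery.

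## A Proofs of major results

Identify the affine hull of $S$ with $\mathbb R^d$. Let $V$ be the space of affine functions on it, of dimension $D=d+1$. We regard the variables as elements of $V$. For a convex body $K$, put

$$\|f\|_K=\max_K|f|,\qquad \Omega(K)=\{f\in V:\|f\|_K\le1\}.$$

By the usual packing bound, $\Omega(K)$ can be split into $(1+4/\rho)^D$ or fewer classes of diameter at most $\rho$.

Every objective can be written as

$$f=\sum_jc_jx_j,\qquad c_j\ge0,\qquad\text{at most $d$ of the $c_j$ nonzero.}\tag{1}$$

To see this, apply Farkas' lemma and Carathéodory's theorem to the variables vanishing at a minimizer of $f$. Since $\max f=1$ and $x_j\le1$, we have $\sum_jc_j\ge1$.

### A.1 Proof of Proposition 5.1

(i) Let $\hat x$ maximize $f$. Hold, at their values at $\hat x$, the variables with the $k$ largest terms $c_j\hat x_j$ in (1). These terms sum to at least $k/d$, and the other terms remain nonnegative.

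(ii) Let $u_j$ be the point produced by holding $x_j$, and put $M_{ij}=x_i(u_j)\in[0,1]$. This matrix has unit diagonal and rank at most $D$. The squared trace of a matrix is at most its rank times the sum of its squared entries (compare [1]). For a probability vector $w$, apply this to $(\sqrt{w_iw_j}M_{ij})$ to get

$$1\le D\sum_{i,j}w_iw_jM_{ij}^2\le D\sum_{i,j}w_iw_jM_{ij}.$$

By the minimax theorem, some convex combination $\bar u$ of the $u_j$ has $x_i(\bar u)\ge1/D$ for all $i$. By (1), $f(\bar u)\ge1/D$. ∎

### A.2 Proof of Theorem 5.1

Fix a probability distribution $w$ on the variables, and put

$$\beta=\max_{|J|\le k,\ x\in S}\ \sum_jw_j\,\phi(J,x,x_j).$$

It suffices to prove the stated lower bounds for $\beta$, for every $w$. Indeed, by convexity only the finitely many extreme points $x$ need be considered. The minimax theorem then gives a lottery on pairs $(J,x)$ under which every $\mathbb E\,\phi(J,x,x_j)$ satisfies the bound. Finally, (1) gives $\phi(J,x,f)\ge\sum_jc_j\phi(J,x,x_j)$, with $\sum_j c_j\ge1$.

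We first dispose of small cases. Split $\Omega(S)$ into at most $9^D$ classes of diameter at most $1/2$. One class has weight at least $9^{-D}$. Holding one of its variables at $1$ keeps all of them at $1/2$ or more, so $\beta\ge9^{-D}/2$. This suffices if $k<8$ or $d<d_0$. From now on, $k\ge8$ and $d$ is large.

A **sample** is a sequence $y_1,\dots,y_N$ of variables drawn independently from a distribution $w'\le2w$. For a set $B$ of positions, write $y_B=\sum_{i\in B}y_i$.

**Lemma A.1** *Let $t\le r\le k/2$ be positive integers and let $\delta>0$. Fix a list of $m$ slices, each defined by at most $k/2$ variables. Suppose that, with probability at least $1/2$, there are a listed slice and a set $B$ of $r$ positions with this property: at every point of the slice, $y_i\ge\delta$ for at least $t$ positions $i\in B$. Then*

$$\frac12\le m\binom Nr2^r\left(\frac{2\beta}\delta\right)^t.$$

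**Proof:** Fix a listed slice, defined by $(J,x^0)$, and a set $B=\{i_1<\dots<i_r\}$. Let $J_l$ consist of $J$ and the variables $y_{i_1},\dots,y_{i_{l}}$. Let $x^l$ minimize $y_{i_l}$ on the slice defined by $(J_{l-1},x^{l-1})$, with ties broken by a fixed rule. Then $x^r$ lies in the listed slice, and

$$y_{i_l}(x^r)=y_{i_l}(x^l)=\phi(J_{l-1},x^{l-1},y_{i_l}).$$

The pair $(J_{l-1},x^{l-1})$ depends only on earlier draws, and $|J_{l-1}|\le k$. Given those draws, the displayed value has expectation at most $2\beta$. It is therefore at least $\delta$ with probability at most $2\beta/\delta$. The probability that $t$ of the $r$ values are at least $\delta$ is at most $2^r(2\beta/\delta)^t$. Now sum over the slices and the sets $B$. ∎

**The symmetric case.** Every variable is at least $1/2$ at the center of $S$. Take $t=\lfloor k/8\rfloor$, $N=r=4t$ and $w'=w$. Split $\Omega(S)$ into at most $33^D$ classes of diameter at most $1/8$. For each class containing the average of some sample, choose one such sample, and list the slice through the center defined by its variables.

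The average of any sample is at least $3/8$ on the slice listed for its class. At each point of that slice, at least $t$ of its members are therefore at least $1/8$. Lemma A.1 gives $1/2\le33^D2^{4t}(16\beta)^t$, so $\beta\ge e^{-Cd/k}$.

**The general case.** We use three known facts.

- Every convex body has an interior point, its Santaló point, about which the polar body $P$ has centroid $0$ (see [2]).
- A convex body $P\subset\mathbb R^d$ with centroid $0$ satisfies $-P\subseteq dP$ (see [2]).
- Such a body also satisfies $\operatorname{vol}(P\cap-P)\ge2^{-d}\operatorname{vol}P$ (Milman and Pajor [10]).

**Lemma A.2** *Let $K'\subseteq K$ be convex bodies with $\operatorname{vol}\Omega(K)\ge\frac12\operatorname{vol}\Omega(K')$. Let $s$ be the Santaló point of $K'$, and put*

$$\Gamma=\{f\in V: f\ge0\text{ on }K',\ f(s)\le1\}.$$

*Then $\|f\|_K\le8D^2$ for all $f\in\Gamma$. Moreover, $\Gamma$ splits into at most $260^D$ classes of $\|\cdot\|_K$-diameter at most $1/32$.*

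**Proof:** Take $s=0$ and let $P$ be the polar of $K'$. Then $\Gamma$ is the pyramid

$$\{a(1-\langle u,\cdot\rangle):0\le a\le1,\ u\in P\}.$$

Since $-P\subseteq dP$, we have $\Gamma\subseteq D\,\Omega(K')$. The smaller pyramid over $P\cap-P$ lies in $1+\Omega(K')$. Hence

$$\operatorname{vol}\Gamma\le2^d\operatorname{vol}\Omega(K')\le2^D\operatorname{vol}\Omega(K).$$

Note that $\Omega(K)\subseteq\Omega(K')$. Suppose some $f\in\Omega(K')$ had $\|f\|_K>8D$. Then the five sets

$$\frac i{4D}f+\left(1-\frac1{2D}\right)\Omega(K),\qquad i=-2,\dots,2,$$

would be disjoint subsets of $\Omega(K')$. Each has volume at least $\frac12\operatorname{vol}\Omega(K)$, contrary to the hypothesis. This proves the first claim.

Next take a maximal subset of $\Gamma$ with mutual distances greater than $1/64$. For $f$ in this subset, the sets $f+\frac1{128}(1+\Omega(K))$ are disjoint. They lie in $\frac{65}{64}\Gamma$, because $1+\Omega(K)\subseteq2\Gamma$. So there are at most $130^D2^D$ of them. Assign each element of $\Gamma$ to a nearest member of the subset. ∎

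Put $\eta=d^{-6}$. A **threshold** is a power of two in $[d^{-4},1]$. For a set $F$ of variables and a threshold $\tau$, let

$$X_\tau=\bigl\{x\in S:\ w\{j\in F:x_j>\tau\}\le\eta\bigr\}.$$

**Lemma A.3** *There is a set $F$ with $w(F)\ge1/2$ such that, whenever $X_\tau\neq\emptyset$:*

*(i) every variable in $F$ is at most $16D^2\tau$ on $X_\tau$;*

*(ii) the convex hull of $F$ in $V$ splits into at most $260^D$ classes, and any two functions in one class differ by at most $\tau/16$ on $X_\tau$.*

**Proof:** We begin with all variables in $F$ and delete some. For the current $F$, define the convex set

$$K_\tau=\Bigl\{x\in S:\sum_{j\in F}w_j\max(x_j-\tau,0)\le2\eta\Bigr\}.$$

Both $X_\tau$ and $K_\tau$ grow as $F$ shrinks. The sum is at most $\eta$ on $X_\tau$ and at most $1$ on $S$. So for $x\in X_\tau$ we have $x\in(1-\eta)x+\eta S\subseteq K_\tau$, and therefore

$$\operatorname{vol}\Omega(S)\le\operatorname{vol}\Omega(K_\tau)\le\eta^{-d}\operatorname{vol}\Omega(S).\tag{2}$$

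Each threshold may carry a recorded body $K'_\tau$. Initially none does. Call $\tau$ *due* if $X_\tau\ne\emptyset$ and either it has no record or $\operatorname{vol}\Omega(K_\tau)<\frac12\operatorname{vol}\Omega(K'_\tau)$. While some $\tau$ is due, record $K'_\tau=K_\tau$, and delete from $F$ all variables exceeding $2\tau$ at the Santaló point of $K'_\tau$.

That point lies in the recorded body, so the deleted weight is at most $2\eta/\tau\le2d^{-2}$. By (2), each threshold is treated $O(d\log d)$ times. There are $O(\log d)$ thresholds. The process therefore stops, having deleted weight less than $1/2$.

At the end, Lemma A.2 applies to $K'_\tau\subseteq K_\tau$ whenever $X_\tau\ne\emptyset$. All remaining variables lie in the convex set $2\tau\Gamma$, and $X_\tau\subseteq K_\tau$. Both claims follow. ∎

Fix this $F$ and these classes. Take $t=\lfloor k/4\rfloor$ and $N=d^{14}$, and let $w'$ be $w$ conditioned on $F$.

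Call a sample *typical* if, for every threshold $\tau$, each point of $S$ at which fewer than $2t$ of the $y_i$ exceed $\tau$ belongs to $X_\tau$. The sets $\{f\in V:f(x)>\tau\}$ are half-spaces. By the theorem of Vapnik and Chervonenkis [19], with probability at least $1/2$ the sample frequency of every half-space is within $O(\sqrt{D\log N/N})$ of its probability. This error and $2t/N$ are both $o(\eta)$. So a sample is typical with probability at least $1/2$.

For a typical sample, let

$$H=\max\{y_T(x):|T|=t,\ x\in S\},$$

so that $1\le H\le t$. Choose $T$ attaining the maximum, and let $\Phi$ be the face of $S$ on which $y_T=H$. Next let

$$\tau^*=\max\Bigl\{\min_{i\in U}y_i(x):\ x\in\Phi,\ |U|=t,\ U\cap T=\emptyset\Bigr\}.$$

Choose $x^*$ and $U$ attaining this maximum, and put $B=T\cup U$.

Let $\tau$ be the smallest threshold with $\tau\ge\tau^*$. At each point of $\Phi$, fewer than $2t$ of the $y_i$ exceed $\tau$. Hence $\Phi\subseteq X_\tau$. Lemma A.3(i) now gives $1\le H\le16D^2t\tau$. For large $d$, this forces $\tau\ge2d^{-4}$. Thus $\tau/2$ is also a threshold, so $\tau^*>\tau/2$ and

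$$y_B(x^*)>H+t\tau/2.\tag{3}$$

Define the *type* of the sample to consist of $\tau$, the integer $\lfloor8H/(t\tau)\rfloor$, and the class of $y_B/(2t)$ in Lemma A.3(ii). For large $d$ there are at most $300^d$ types. For each type that occurs, choose one typical sample as its representative. List the slice through its point $x^*$ defined by the variables in its positions $B$. This list is fixed before any sample is drawn.

Now take any typical sample, and mark the data of its representative with primes. The listed slice lies in $\Phi'\subseteq X_\tau$, and $y'_{B'}$ is constant on it. Equality of types gives $|H-H'|<t\tau/8$, and $|y_B-y'_{B'}|\le t\tau/8$ on $X_\tau$. By (3) for the representative,

$$y_B>H+t\tau/4\quad\text{throughout the listed slice.}$$

Put $\delta=d^{-4}/4\le\tau/4$. Suppose that $t$ members of $B$ were below $\delta$ at some point of the slice. The other $t$ members sum to at most $H$, so the last inequality would fail. Hence at least $t$ members are at least $\delta$ at every point.

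Lemma A.1, with $r=2t$, gives

$$\tfrac12\le300^d(2N)^{2t}(2\beta/\delta)^t.$$

Since $t\ge k/7$, we conclude that $\beta\ge\frac1{64}d^{-32}\,300^{-7d/k}$. ∎

### A.3 Proof of Theorem 5.2

Linial and Novik [9] prove the following, for an absolute constant $c_1>0$. For every $N>d$ there is a $d$-polytope with vertices $\pm a_1,\dots,\pm a_N$ in which any $s\le c_1d/(1+\log(N/d))$ vertices, no two antipodal, span a proper face.

Take $N=\lfloor d\,e^{c_1d/(2k)-1}\rfloor$ and $c=c_1/2$. If $N\le d$, the claimed bound exceeds $1$. Otherwise the result applies with $s=k+1$. Let

$$S=\{u:|\langle a_j,u\rangle|\le1\text{ for all }j\},$$

with variables $(1\pm\langle a_j,u\rangle)/2$.

Any $k+1$ of the functions $\langle a_j,\cdot\rangle$ take every pattern of values $\pm1$ on $S$. By convexity, they take every vector of values in $[-1,1]^{k+1}$. So the objective $(1+\langle a_i,u\rangle)/2$ has value $v=0$ unless the leader holds a variable with index $i$. Averaging over $i$ gives $\alpha(S,k)\le k/N\le6e^{-cd/k}$. ∎

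### A.4 Proof of Theorem 5.3

Write $\gamma$ for standard Gaussian measure, and $\operatorname{absconv}$ for the convex hull of a set and its negative. The next lemma is a form of Gluskin's volume bound [6].

**Lemma A.4** *Let $L$ be the absolute convex hull of at most $d^3$ vectors $h_1,h_2,\dots\in\mathbb R^q$ satisfying $|h_s|^2\le R^2/\min(s/q,\log d)$. Then $\gamma(\rho L)\le(64\rho R/q)^q$ for all $\rho>0$.*

**Proof:** We may assume that $L$ has interior. Šidák's inequality [15] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A standard normal variable exceeds $u$ in absolute value with probability at most $e^{-u^2/2}$. So the polar body $L^\circ$ satisfies

$$\gamma(\sqrt{10}\,RL^\circ)\ge(1-d^{-5})^{d^3}\prod_{s\ge1}(1-e^{-5s/q})\ge\tfrac12e^{-\pi^2q/30}\ge e^{-2q}.$$

Here we used $\int_0^\infty-\log(1-e^{-u})\,du=\pi^2/6$.

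Gaussian measure is at most $(2\pi)^{-q/2}$ times volume. The Blaschke–Santaló inequality [2] gives $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le(2\pi e/q)^q$. Together these give $\gamma(\rho L)\le(e^3\sqrt{10}\,\rho R/q)^q$. ∎

**The region.** Let $N=8\theta^2d^2\le d^3$, and put

$$Q=\operatorname{conv}\bigl([-1,1]^N\cup\{(1+\theta)e_i:1\le i\le N\}\bigr).$$

Its facets are $\langle a,y\rangle\le1$, where $a$ runs over the extreme points of

$$\{a:\|a\|_1\le1,\ a_i\le1/(1+\theta)\text{ for all }i\}.$$

An extreme point has at most one coordinate outside $\{0,1/(1+\theta)\}$, since two such coordinates could be perturbed with $\|a\|_1$ fixed. That coordinate, if present, is determined up to sign by $\|a\|_1=1$. So each facet normal has at most $3\theta$ nonzero entries, and there are at most $2(N+1)^{3\theta}\le d^{10\theta}$ facets.

Let $G$ be an $N\times d$ standard Gaussian matrix with rows $g_i$. Put $S=\{u\in\mathbb R^d:Gu\in Q\}$, with the slacks $1-\langle a,Gu\rangle$ as variables. Almost surely this is a region of dimension $d$. The objective $f_i$ is the rescaling of $\langle g_i,u\rangle$ to the range $[0,1]$.

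With probability tending to one, $|g_i|^2\ge d/2$ and $|\langle g_i,g_j\rangle|\le5\sqrt{\log d}\,|g_i|$ for all $i\ne j$. Then $u=\frac{1+\theta}2g_i/|g_i|^2$ has $Gu=\frac12(1+\theta)e_i+\frac12y$, where

$$\|y\|_\infty\le16\theta\sqrt{(\log d)/d}\le1.$$

Hence

$$\max_S\langle g_i,u\rangle\ge\theta/2,\qquad-1\le\min_S\langle g_i,u\rangle\le0.\tag{4}$$

**The follower's directions.** Consider the matrices $M$ whose rows are $d-q$ linearly independent facet normals of $Q$. There are at most $e^\Lambda$ of them, where $\Lambda=10\theta d\log d$. The normals of any set of at most $d-q$ variables lie in the row space of one such $M$.

For each $M$, let the columns of $W$ be an orthonormal basis of $\ker MG$, chosen as a measurable function of $MG$. Almost surely $W$ has $q$ columns. Moving along them does not change the leader's variables. Put $h_i=W^{\mathsf T}g_i$, and call $i$ *blocked* for $M$ if

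$$h_i\in\theta\operatorname{absconv}\{h_j:j\ne i\}.$$

If $i$ is not blocked, separation gives a vector $z$ with $\langle h_i,z\rangle=\theta$ and $|\langle h_j,z\rangle|\le1$ for $j\ne i$. Thus $(1+\theta)e_i-GWz\in[-1,1]^N$.

Given $u\in S$, write $Gu$ as a convex combination of a point of the cube and the points $(1+\theta)e_j$. Let $\lambda$ be the weight of $(1+\theta)e_i$. The point $u'=u-\lambda Wz$ lies in $S$, agrees with $u$ on the leader's variables, and has $\langle g_i,u'\rangle\le1$. By (4), $v(J,f_i)\le4/\theta$.

It remains to show that, with probability tending to one, every $M$ has at most $2N/\theta$ blocked indices. Averaging over $i$ then gives the bound $6/\theta$.

**Lengths.** Fix $M$, and let $\Pi$ be the orthogonal projection onto $\ker M$. We have $GW=\Pi GW$, and $\Pi G$ is independent of $MG$. So $GW$ has the distribution of $\Pi\Xi$, where $\Xi$ is an $N\times q$ standard Gaussian matrix.

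The Frobenius norm of any $s$ fixed rows of $\Pi\Xi$ is a $1$-Lipschitz function of $\Xi$, with mean at most $\sqrt{sq}$. By Gaussian concentration [2], it exceeds

$$\sqrt{sq}+\sqrt{2\Lambda+4s\log N}$$

with probability at most $e^{-\Lambda}N^{-2s}$. Sum over all $M$ and all nonempty sets of rows. With probability tending to one, for every $M$ and $s$, the $s$th largest of the $|h_i|^2$ is at most

$$2q+24\log d+\frac{4\Lambda}s\le\frac{R^2}{\min(s/q,\log d)},\qquad R^2=\frac{4\Lambda}q+26q\log d.\tag{5}$$

We used $q\ge\log d$, which follows from $\theta\ge1$. The hypothesis on $\theta$ also gives

$$\left(\frac{\theta R}q\right)^2=\frac{40\theta^3d\log d}{q^3}+\frac{26\theta^2\log d}q<256^{-2}.\tag{6}$$

**Decoupling.** Call $i$ *unused* if column $i$ of $M$ is zero. All but $3\theta d\le N/\theta$ indices are unused. Suppose that more than $N/\theta$ unused indices are blocked. For each of them, write

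$$h_i=\sum_{j\ne i}a_{ij}h_j,\qquad\sum_j|a_{ij}|\le\theta.$$

Mark these indices independently with probability $1/(4\theta)$. Retain a marked $i$ if the sum of $|a_{ij}|$ over marked $j$ is at most $1/2$. By Markov's inequality, each is retained with probability at least $1/(8\theta)$. So there is a set $I$ of $N/(8\theta^2)=d^2$ unused indices with $\sum_{j\in I}|a_{ij}|\le1/2$ for all $i\in I$.

Solving for the $h_i$, $i\in I$, by a Neumann series gives

$$h_i\in2\theta L\ \text{ for all }i\in I,\qquad L=\operatorname{absconv}\{h_j:j\notin I\}.\tag{7}$$

Now fix $M$ and a set $I$ of $d^2$ unused indices, and condition on the $g_j$ with $j\notin I$. These determine $W$ and $L$. The $h_i$ with $i\in I$ are independent standard Gaussian vectors. If the $h_j$ with $j\notin I$ satisfy (5), then Lemma A.4 and (6) give $\gamma(2\theta L)\le2^{-q}$.

The probability that (5) holds and (7) occurs for some $M$ and $I$ is therefore at most

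$$e^\Lambda\left(N2^{-q}\right)^{d^2}.$$

This tends to zero, since $\Lambda\le d^2$, $N\le d^3$ and $q\ge d^{1/3}$. ∎

### A.5 Proof of Corollary 5.1

Theorem 5.1 gives $\log(1/\alpha(d,k))\le Cd/k+32\log d$. For $q=d-k\ge d^{1/3+\varepsilon}$ and large $d$, Theorem 5.3 applies with $\theta=\lfloor d^{\min(\varepsilon,1/6)/2}\rfloor$. Together with Theorem 5.2, this gives

$$\log\frac1{\alpha(d,k)}\ge\max\{cd/k,\ \log\theta\}-\log6.\qquad∎$$
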